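# The Limit of Certified Robustness from Additive Divergences

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier smoothed with Gaussian noise can be certified by bounding a Rényi divergence, as shown by Li, Chen, Wang and Carin. The method is convenient because the divergence adds over independent coordinates. It is tight for Laplacian noise in the binary case, but not for Gaussian noise. We determine how far it can be improved, allowing every divergence that is additive and obeys data processing, evaluated at any finite number of inputs. For two classes, the best $\ell_2$ radius that all these divergences together can certify is exactly
$$\sigma\Big(\sqrt{1-2\log(1-p_{(1)}+p_{(2)})}-1\Big),$$
and one explicit classifier is extremal at every confidence level. This radius is strictly larger than the optimal conversion of the Rényi bounds between a clean and a perturbed input, and it exceeds the original bound by less than $0.18\sigma$. For any number of classes, additive divergences fall strictly short of the Neyman–Pearson radius, by a factor of $\sqrt{\pi/2}$ in the worst case. Finally, among even, positive, log-concave noise densities, only the Laplacian makes the Rényi analysis tight.

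## 1 Introduction

Adding noise to the input of a classifier makes its output distribution change slowly, and this yields certified robustness [1, 2, 3]. Li et al. [2] measure the change with the Rényi divergence. With Gaussian noise of variance $\sigma^2$ and top two class probabilities $p_{(1)}>p_{(2)}$, they certify the $\ell_2$ radius
$$L=\sup_{\alpha>1}\Big(-\frac{2\sigma^2}{\alpha}\log\big(1-p_{(1)}-p_{(2)}+2M_{1-\alpha}(p_{(1)},p_{(2)})\big)\Big)^{1/2},$$
where $M_s(a,b)=((a^s+b^s)/2)^{1/s}$. With Laplacian noise of scale $\lambda$, the same argument gives the $\ell_1$ radius $-\lambda\log(1-p_{(1)}+p_{(2)})$, which is tight for two classes [4]. For Gaussian noise the tight radius is
$$R_{\rm NP}=\frac\sigma2\big(\Phi^{-1}(p_{(1)})-\Phi^{-1}(p_{(2)})\big),$$
which Cohen et al. [3] derived from the Neyman–Pearson lemma.

Li et al. point out that their analysis carries over more easily to other noise and other norms. The reason is additivity, which reduces the divergence of high-dimensional product noise to a one-dimensional calculation. Their proof, however, uses little of what additive divergences offer: one order at a time, in one direction, at one pair of inputs. One could combine all orders, chain the bounds along a path, or use divergences of three or more distributions. Would this make the Gaussian bound tight, like the Laplacian one?

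We show that it would not, and we find where the method stops. Our contributions are the following:

- We characterize the classifiers that satisfy every additive divergence inequality of Gaussian smoothing. They are those for which each log-probability plus $\|x\|^2/2\sigma^2$ is convex (Theorem 3).
- We compute the exact radius that these inequalities certify for two classes, and give the extremal classifier (Theorem 4). For any number of classes, the radius is strictly below $R_{\rm NP}$, with worst-case ratio $\sqrt{2/\pi}$ (Theorem 5).
- We prove that the tightness of the $\ell_1$ bound in [2] characterizes Laplacian noise (Theorem 6).
- We measure the room left above $L$. It is less than $0.18\sigma$ for two classes, and a factor $\Theta(\sqrt{k/\log k})$ in the worst case for $k$ classes (Proposition 7).

## 2 Background and Related Work

Several works have changed the divergence in [2]. Hayes [5] compares the radii obtained from particular divergences. Dvijotham et al. [6] optimize over $f$-divergence constraints and recover tight certificates from hockey-stick divergences, which are not additive. Yang et al. [7] give tight radii for many noise distributions by other methods.

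The closest results come from differential privacy. Rényi bounds on a pair of distributions are known not to determine its testing trade-off [8, 9]. Riess et al. [10] find the optimal trade-off implied by Rényi bounds of all orders. Chen, Pandey and Awan [11] find the sharp conversion from zero-concentrated to Gaussian differential privacy, which loses a factor $\sqrt{\pi/2}$ at small distances. The same constant appears in the sub-Gaussian comparison theorem of Zhang [12], which we use for one side of Theorem 5. The extremal examples for these conversions are pairs of distributions. A classifier must satisfy constraints at all tuples of inputs at once, so such examples do not limit what can be certified. Indeed, our radius is strictly larger than the pairwise optimum.

Mu et al. [13] relate additive divergences to the comparison of experiments in large samples. Farooq et al. [14] extend this to tuples of distributions on finite sets through multivariate Rényi divergences, and Haapasalo [15] treats continuous outcomes. We take from this work the principle that a large-sample simulation controls every additive divergence, and from [14] a particular three-point divergence. We construct the simulation directly and need no classification of divergences. The convexity property in Theorem 3 is classical for Gaussian convolutions, and is the key hypothesis in the work of Eldan and Lee [16].

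## 3 Preliminaries

### 3.1 Notation

A *stochastic classifier* $h$ assigns to each $x\in\mathbb R^d$ a probability vector $h(x)=(h_1(x),\dots,h_k(x))$, and predicts the most likely class. Gaussian smoothing of a base classifier gives one example. We write $\|\cdot\|$ for the Euclidean norm, and $\phi,\Phi$ for the standard normal density and distribution function. Throughout, $P$ is a probability vector whose two largest entries satisfy $p_{(1)}>p_{(2)}>0$ and belong to classes 1 and 2.

### 3.2 Additive Divergences

**Definition 1.** An *additive divergence* $D$ assigns a value in $[0,\infty]$ to each $m$-tuple of distributions on a common space, for some fixed $m\ge2$, such that
$$D(P_1K,\dots,P_mK)\le D(P_1,\dots,P_m),\qquad D(P_1^{\otimes n},\dots,P_m^{\otimes n})=nD(P_1,\dots,P_m)$$
for every Markov kernel $K$ and every $n\ge1$.

Examples are the Rényi divergences $D_\alpha(Q\|Q')=\frac1{\alpha-1}\log\mathbb E_{Q'}(Q/Q')^\alpha$ and their limits at $\alpha=1,\infty$, the Chernoff information, and the divergences of [14]. Bounds on the $\chi^2$ divergence and the Hellinger distance are equivalent to bounds on $D_2$ and $D_{1/2}$. We assume no continuity.

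### 3.3 Certificates from Additive Divergences

**Definition 2.** A stochastic classifier $h$ is *admissible* if
$$D\big(h(x_1),\dots,h(x_m)\big)\le D\big(\mathcal N(x_1,\sigma^2I),\dots,\mathcal N(x_m,\sigma^2I)\big)\tag{1}$$
for all $m$, all additive divergences $D$, and all $x_1,\dots,x_m\in\mathbb R^d$. The *additive radius* is
$$R_{\rm add}(P)=\inf\big\{\|x'-x\|:\ h\text{ admissible},\ h(x)=P,\ h_j(x')\ge h_1(x')\text{ for some }j\ne1\big\}.$$

Smoothed classifiers are admissible by data processing. The number $R_{\rm add}(P)$ is the largest radius that follows from the inequalities (1), however they are combined. The proof in [2] uses only instances of (1), so $L\le R_{\rm add}$.

## 4 The Optimal Additive Certificate

We first replace the family (1) by one condition. Call $h$ *semi-log-convex* if each $h_y$ is either identically zero, or positive with
$$x\mapsto\log h_y(x)+\frac{\|x\|^2}{2\sigma^2}\quad\text{convex}.$$
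Classes that are identically zero play no role, and we discard them. All proofs are in the Appendix.

**Lemma 1.** *Let $h$ be semi-log-convex with $\sigma=1$. Then the scores $s_y=\nabla\log h_y$ exist and are continuous, and for all $x,v$,*
$$h_y(x+v)\ge h_y(x)\,e^{\langle s_y(x),v\rangle-\|v\|^2/2},\tag{2}$$
$$\sum_yh_y(x)\,e^{\langle s_y(x),v\rangle}\le e^{\|v\|^2/2},\tag{3}$$
$$\sum_yh_y(x)s_y(x)=0,\qquad\sum_yh_y(x)\langle s_y(x),v\rangle^2\le\|v\|^2.\tag{4}$$

A semi-log-convex classifier need not be the smoothing of any base classifier. Nevertheless, on a finite set of inputs, many independent outputs of it can be produced exactly from slightly more noisy copies of the input. The mean of $N$ such copies has law $\mathcal N(x,\sigma^2I/N)$.

**Lemma 2.** *Let $h$ be semi-log-convex, and let $x_1,\dots,x_m$ have pairwise distances at least $\Delta\sigma>0$. Let $0<\varepsilon\le1/2$, and let the real number $N$ and the positive integer $n$ satisfy*
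$$N\ge\frac{2560\,(d/\varepsilon+\log m)}{\varepsilon^3\Delta^2},\qquad n\le(1-\varepsilon)N.$$
*Then a single Markov kernel maps $\mathcal N(x_i,\sigma^2I/N)$ to $h(x_i)^{\otimes n}$ for every $i$.*

The simulation has no error, so it applies to discontinuous divergences as well. It gives one direction of the characterization. A divergence of three collinear inputs gives the other.

**Theorem 3.** *A stochastic classifier is admissible if and only if it is semi-log-convex.*

We can now state the main result.

**Theorem 4.** *For all $d\ge1$, $k\ge2$ and $P$,*
$$R_{\rm add}(P)\ \ge\ \rho:=\sigma\Big(\sqrt{1-2\log(1-p_{(1)}+p_{(2)})}-1\Big).$$
*Equality holds whenever $p_{(1)}+p_{(2)}=1$. For every such $P$ it is attained by the admissible classifier*
$$h^*_2(x)=\frac12\exp\Big(\frac12-\frac{\|x\|^2}{2\sigma^2}\Big),\qquad h^*_1=1-h^*_2.\tag{5}$$

Thus $\rho$ is the optimal additive certificate for two classes. For any number of classes, it is the optimal one that depends only on the margin $p_{(1)}-p_{(2)}$.

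**Relation to the $\ell_1$ Bound.** The radius $\rho$ solves
$$\frac\rho\sigma+\frac{\rho^2}{2\sigma^2}=-\log(1-p_{(1)}+p_{(2)}).$$
The Laplacian radius of [2] solves the same equation with $\lambda$ in place of $\sigma$ and without the quadratic term.

**Independent Votes.** Lemma 2 also has an operational meaning. Fix a finite set of inputs. For large $n$, a randomized map applied jointly to $n$ noisy copies of $x$, each of variance $(1-\varepsilon)\sigma^2$, can return $n$ exactly independent votes with law $h^*(x)$. By Theorem 5 below, these votes violate the Neyman–Pearson certificate for suitable inputs and small $\varepsilon$. Independence of the votes alone therefore does not justify that certificate when the copies are processed together.

## 5 More Classes and Other Noise

### 5.1 Any Number of Classes

**Theorem 5.** *For all $d\ge1$, $k\ge2$ and $P$,*
$$\sqrt{2/\pi}\;R_{\rm NP}(P)\le R_{\rm add}(P)<R_{\rm NP}(P).$$
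*For two classes, $R_{\rm add}/R_{\rm NP}\to\sqrt{2/\pi}$ as $p_{(1)}\to1/2$, and $R_{\rm NP}-R_{\rm add}\to\sigma$ as $p_{(1)}\to1$.*

The left inequality is a short consequence of [12], and can also be obtained by chaining the conversion of [11]. The new content is the right inequality, and the fact that no additive divergence of any number of inputs improves the constant.

### 5.2 Laplacian Noise

Let $f$ be an even, positive, log-concave density on $\mathbb R$ with distribution function $F$. For two classes and i.i.d. noise with density $f$, the tight $\ell_1$ radius is $F^{-1}(p_{(1)})$ [7]. For Laplacian $f$, this is the bound of [2]. For any other $f$, the Rényi inequalities do not imply it, even when all orders and all pairs of inputs are used.

**Theorem 6.** *Suppose $f$ is not a Laplacian density. Then there is a binary stochastic classifier $h$ on $\mathbb R$ with*
$$D_\alpha\big(h(s)\,\|\,h(t)\big)\le D_\alpha\big(f(\cdot-s)\,\|\,f(\cdot-t)\big)\quad\text{for all }s,t\in\mathbb R,\ \alpha\in(0,\infty],\tag{6}$$
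*whose prediction changes at $0$, although $F^{-1}(h_1(t))>t$ for all small $t>0$.*

Applying $h$ to the first coordinate gives the same conclusion in every dimension.

## 6 Comparison to Earlier Bounds

Let $R_{\rm pair}(P)$ be the infimum of those $r\ge0$ for which some probability vector $Q$, with $q_j\ge q_1$ for some $j\ne1$, satisfies
$$\max\{D_\alpha(Q\|P),D_\alpha(P\|Q)\}\le\frac{\alpha r^2}{2\sigma^2}\quad\text{for all }\alpha>0.$$
No conversion of the Rényi bounds between the clean and the perturbed input, including the optimal one of [10], can certify more than $R_{\rm pair}$.

**Proposition 7.** *(i) For two classes,*
$$R_{\rm add}-(\sqrt{2\log2}-1)\,\sigma\ \le\ L\ \le\ R_{\rm pair}\ <\ R_{\rm add}.$$
*(ii) For $k$ classes, $\sup_PR_{\rm add}(P)/L(P)=\Theta(\sqrt{k/\log k})$.*

Here $\sqrt{2\log2}-1<0.178$. Table 1 evaluates the formulas. At these confidence levels, most of the gap between [2] and [3] is forced by additivity.

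**Table 1.** Radii for two classes, with $\sigma=1$.

| $p_{(1)}$ | $L$ [2] | $R_{\rm add}$ (Theorem 4) | $R_{\rm NP}$ [3] |
|---|---|---|---|
| 0.6 | 0.20 | 0.20 | 0.25 |
| 0.9 | 1.03 | 1.05 | 1.28 |
| 0.99 | 1.91 | 1.97 | 2.33 |
| 0.999 | 2.58 | 2.66 | 3.09 |

## 7 Conclusions

The additive divergence inequalities of Gaussian smoothing amount to semi-log-convexity. This determines the best binary certificate they can give, and shows that the bound of Li et al. is close to it. A proof of the tight radius has to use something outside (1), such as a non-additive divergence or a comparison of mixtures over inputs.

Two questions remain. For three or more classes, we determine $R_{\rm add}(P)$ as a function of the whole vector $P$ only within a factor $\sqrt{\pi/2}$. Also, Theorem 6 covers Rényi divergences of pairs, and we do not know whether it extends to all additive divergences.

## Appendix

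By rescaling the input, we take $\sigma=1$ throughout.

## A Proof of Lemma 1

A finite convex function has one-sided directional derivatives that are sublinear in the direction. Hence $v\mapsto h_y'(x;v)$ is sublinear, and $h_y'(x;v)+h_y'(x;-v)\ge0$. These quantities sum to zero over $y$, because $\sum_yh_y=1$. So each is zero, and the directional derivatives are linear. A convex function with linear directional derivatives everywhere is continuously differentiable.

Inequality (2) is the tangent plane inequality for $\log h_y+\|x\|^2/2$. Summing it over $y$ gives (3). Replacing $v$ by $tv$ in (3) and expanding to second order at $t=0$ gives (4). ∎

## B Proof of Lemma 2

One could decode the input from the observation, sample the outputs, and correct the small error by linear algebra, as in [14, Lemma 12]. At a rate close to one, however, decoding errors can outweigh the probabilities of rare output sequences. We therefore emit each rare sequence from a region displaced by its score.

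**Setup.** For $w\in\{1,\dots,k\}^n$, put $q_w(x)=\prod_lh_{w_l}(x)$ and $S_w(x)=\sum_ls_{w_l}(x)$. Lemma 1 and $n\le(1-\varepsilon)N$ give
$$q_w(x+v)\ge q_w(x)\,e^{\langle S_w(x),v\rangle-(1-\varepsilon)N\|v\|^2/2},\qquad\sum_wq_w(x)\|S_w(x)\|^2\le Nd.\tag{7}$$
They also give $\sum_wq_w(x)e^{\langle S_w(x),v\rangle}\le e^{(1-\varepsilon)N\|v\|^2/2}$. Averaging this over $v\sim\mathcal N(0,(1+\varepsilon)I/N)$ yields
$$\sum_wq_w(x)\,e^{(1+\varepsilon)\|S_w(x)\|^2/(2N)}\le\varepsilon^{-d}.\tag{8}$$
Set
$$A=d/\varepsilon\ge2,\qquad\delta=\varepsilon\Delta/8,\qquad\kappa=\varepsilon N\delta^2\ge40(A+\log m),\qquad\eta=2m\varepsilon^{-d}e^{-\kappa/2}.$$
Both $\varepsilon^{-d}$ and $(4/\varepsilon)^{d/2}$ are at most $e^A$. In particular, $\eta<1$.

Let $G_j=\mathcal N(x_j,I/N)$, and let $B_j$ be the open ball of radius $\delta$ around $x_j$. These balls are disjoint, and $G_j(B_j)\ge1-d/(N\delta^2)>1/2$.

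Call a pair $(w,j)$ *near* if $\|S_w(x_j)\|\le\delta N$, and *far* otherwise. Define
$$E_{w,j}=\begin{cases}B_j&\text{if near},\\ B_j+S_w(x_j)/N&\text{if far},\end{cases}\qquad a_{w,j}=\frac{q_w(x_j)}{G_j(E_{w,j})}\mathbf 1_{E_{w,j}}.$$
Then $\int a_{w,j}\,dG_j=q_w(x_j)$.

**Step 1: $a_{w,j}$ contributes little under the other inputs.** Let $i\ne j$, $v=x_i-x_j$ and $z\in E_{w,j}$. In both cases $\|N(z-x_j)-S_w(x_j)\|\le2\delta N$. By (7) and $2\delta\le\varepsilon\|v\|/4$,
$$\frac{dG_i}{dG_j}(z)=e^{N\langle z-x_j,v\rangle-N\|v\|^2/2}\le\frac{q_w(x_i)}{q_w(x_j)}e^{2\delta N\|v\|-\varepsilon N\|v\|^2/2}\le\frac{q_w(x_i)}{q_w(x_j)}e^{-\varepsilon N\Delta^2/4}.$$
Therefore
$$\int a_{w,j}\,dG_i\le e^{-\kappa}q_w(x_i).\tag{9}$$

**Step 2: the far pairs have small total weight.** For any vector $S$, the symmetry of the ball and Jensen's inequality give
$$G_j(B_j+S/N)=e^{-\|S\|^2/(2N)}\int_{B_j}e^{-\langle z-x_j,S\rangle}dG_j(z)\ge\tfrac12e^{-\|S\|^2/(2N)}.$$
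A far pair has $\varepsilon\|S_w(x_j)\|^2/(2N)>\kappa/2$. So by (8), at every $z$,
$$\sum_{(w,j)\text{ far}}a_{w,j}(z)\le2\sum_{(w,j)\text{ far}}q_w(x_j)\,e^{\|S_w(x_j)\|^2/(2N)}\le\eta.\tag{10}$$

**Step 3: a default output.** Let $\tau(z)$ be the distribution $q(z)$ conditioned on $\|S_w(z)\|^2\le2Nd$. By (7), this event has probability at least $1/2$. Fix $i$ and write $t=\|z-x_i\|$. Apply the first inequality in (7) at $z$, and use $\sqrt{2Nd}\,t\le2A+\varepsilon Nt^2/4$. This gives
$$\tau_w(z)\le2q_w(x_i)\,e^{\sqrt{2Nd}\,t+(1-\varepsilon)Nt^2/2}\le2e^{2A}q_w(x_i)\,e^{(1-\varepsilon/2)Nt^2/2}.$$
Let $u=\eta$ on $\bigcup_jB_j$ and $u=1$ elsewhere. Then
$$u(z)\le\eta+\mathbf 1\{t\ge\delta\}\le(\eta+e^{-\kappa/8})\,e^{\varepsilon Nt^2/8}.$$
Since $\int e^{(1-\varepsilon/4)Nt^2/2}dG_i=(4/\varepsilon)^{d/2}\le e^A$, we obtain
$$\int u\,\tau_w\,dG_i\le2e^{3A}(\eta+e^{-\kappa/8})\,q_w(x_i).\tag{11}$$

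**Step 4: exact probabilities.** For an array $c=(c_{w,j})$ with entries in $[0,1]$, define
$$r_c=u-\sum_{(w,j)\text{ far}}c_{w,j}a_{w,j},\qquad g_w=\sum_jc_{w,j}a_{w,j}+r_c\tau_w.$$
By (10), $0\le r_c\le u$, so $g_w\ge0$. Write
$$\int g_w\,dG_i=q_w(x_i)\big(c_{w,i}+e_{w,i}(c)\big).$$
The error $e_{w,i}(c)$ is affine in $c$ and nonnegative. By (9) and (11),
$$e_{w,i}(c)\le me^{-\kappa}+2e^{3A}(\eta+e^{-\kappa/8})\le7m\,e^{4A-\kappa/8}\le7e^{-A}<1.$$
Hence $c\mapsto(1-e_{w,i}(c))_{w,i}$ maps the cube continuously into itself, and has a fixed point by Brouwer's theorem. At this fixed point, $\int g_w\,dG_i=q_w(x_i)$ for all $w$ and $i$.

**Step 5: normalization.** By construction,
$$\sum_wg_w=u+\sum_{(w,j)\text{ near}}c_{w,j}a_{w,j}=1+\sum_j\beta_j\mathbf 1_{B_j}$$
for some constants $\beta_j$. Integrating against $G_i$ gives $\sum_jG_i(B_j)\beta_j=0$ for every $i$. The matrix $(G_i(B_j))$ is strictly diagonally dominant, so $\beta=0$. Thus $z\mapsto(g_w(z))_w$ is the required kernel. ∎

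## C Proof of Theorem 3

Suppose $h$ is semi-log-convex. Fix $D$ and $x_1,\dots,x_m$, and apply Lemma 2 to the distinct points among them, with a large integer $N$ and $n=\lfloor(1-\varepsilon)N\rfloor$. Taking the sample mean and then applying the kernel maps $\mathcal N(x_i,I)^{\otimes N}$ to $h(x_i)^{\otimes n}$. By Definition 1,
$$nD\big(h(x_1),\dots,h(x_m)\big)\le ND\big(\mathcal N(x_1,I),\dots,\mathcal N(x_m,I)\big).$$
Letting $N\to\infty$ and then $\varepsilon\to0$ gives (1).

For the converse, fix $\theta\in(0,1)$. For distributions $P_0,P_1,P_2$ with densities $f_0,f_1,f_2$ with respect to a common measure, put
$$T_\theta(P_0,P_1,P_2)=\log\operatorname*{ess\,sup}_{P_0}\frac{f_0}{f_1^\theta f_2^{1-\theta}}.$$
On finite spaces this is one of the divergences of [14]. It is nonnegative by Hölder's inequality. It is additive, because the essential supremum of a product of independent positive variables is the product of their essential suprema.

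For data processing, note that $a^\theta b^{1-\theta}=\inf_t\{\theta t^{1-\theta}a+(1-\theta)t^{-\theta}b\}$ over rational $t>0$. So $T_\theta\le c$ holds exactly when
$$P_0\le e^c\big(\theta t^{1-\theta}P_1+(1-\theta)t^{-\theta}P_2\big)$$
as measures for all such $t$. Kernels preserve these inequalities.

Now let $x_0=\theta x_1+(1-\theta)x_2$. For $P_i=\mathcal N(x_i,I)$, the ratio in $T_\theta$ is the constant $e^{\theta(1-\theta)\|x_1-x_2\|^2/2}$. Hence an admissible $h$ satisfies
$$h_y(x_0)\le h_y(x_1)^\theta h_y(x_2)^{1-\theta}\,e^{\theta(1-\theta)\|x_1-x_2\|^2/2}.\tag{12}$$
If $h_y$ vanishes at one point, (12) forces it to vanish everywhere. Otherwise (12) is the stated convexity. ∎

## D Proof of Theorem 4

**The certificate.** Let $h$ be admissible, with $h(x)=P$ and $h_j(x')\ge h_1(x')$ for some $j\ne1$. By Theorem 3, Lemma 1 applies. Moving $x'$ toward $x$, we may assume $h_j(x')=h_1(x')$. Put $v=x-x'$, $r=\|v\|$, $q_y=h_y(x')$ and $\xi_y=\langle s_y(x'),v\rangle$.

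Choose weights $\omega_1=0$, $\omega_j=2$, and $\omega_y=1$ otherwise. Then $\sum_y\omega_yq_y=1$. By (4) and the Cauchy–Schwarz inequality,
$$\sum_y\omega_yq_y\xi_y=\sum_y(\omega_y-1)q_y\xi_y\ge-\sum_yq_y|\xi_y|\ge-r.$$
By (2) and Jensen's inequality,
$$1-p_{(1)}+p_{(2)}\ge\sum_y\omega_yh_y(x)\ge e^{-r^2/2}\sum_y\omega_yq_ye^{\xi_y}\ge e^{-r-r^2/2}.$$
Solving for $r$ gives $r\ge\rho$.

**The extremal classifier.** Let $b=\sqrt e/2<1$, so that $h_2^*(x)=be^{-\|x\|^2/2}\in(0,1)$. The function $\log h_2^*+\|x\|^2/2$ is constant. For the other class,
$$\log h_1^*(x)+\|x\|^2/2=\psi(\|x\|),\qquad\psi(t)=\log(e^{t^2/2}-b),$$
and
$$\psi''(t)=\frac{e^{t^2/2}\big(e^{t^2/2}-b(1+t^2)\big)}{(e^{t^2/2}-b)^2}.$$
Since $e^{(t^2-1)/2}\ge(1+t^2)/2$, we have $\psi''\ge0$, with equality only at $t=\pm1$. So $\psi$ is even and strictly convex, and $\psi(\|x\|)$ is convex. By Theorem 3, $h^*$ is admissible.

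Its decision boundary is the unit sphere. If $\|x\|=1+\rho$, then
$$2h_2^*(x)=e^{-\rho-\rho^2/2}=1-p_{(1)}+p_{(2)}.$$
When $p_{(1)}+p_{(2)}=1$, this says that $h^*(x)=P$. Hence $R_{\rm add}(P)\le\rho$. ∎

## E Proof of Theorem 5

**Lower bound.** We use [12, Theorem 1]: if $\mathbb Ee^{tX}\le e^{t^2/2}$ for all real $t$, then $\mathbb E\Psi(X)\le\mathbb E\Psi(cZ)$ for every convex $\Psi$ for which the expectations exist. Here $c=\sqrt{\pi/2}$ and $Z\sim\mathcal N(0,1)$.

Let $h$ be admissible with at least two nonzero classes. Take a unit vector $v$, draw $Y\sim h(x)$, and put $X=\langle s_Y(x),v\rangle$. By (3), the cited theorem applies to $X$. With $\theta=-\Phi^{-1}(h_y(x))$,
$$\partial_vh_y(x)=\mathbb E[X\mathbf 1\{Y=y\}]\le\mathbb E(X-c\theta)_++c\theta h_y(x)\le c\big(\mathbb E(Z-\theta)_++\theta h_y(x)\big)=c\,\phi(\theta).$$
Thus each $\Phi^{-1}\circ h_y$ is $c$-Lipschitz. We conclude as in [17]. The difference $\Phi^{-1}(h_1)-\Phi^{-1}(h_j)$ is $2c$-Lipschitz and is at least $2R_{\rm NP}$ where $h=P$. It cannot vanish at a distance less than $R_{\rm NP}/c$.

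**Strict upper bound.** Partition $\mathbb R$ into intervals $J_y$ whose standard Gaussian masses are the positive entries of $P$, with $J_1$ leftmost and $J_2$ rightmost. Let $g_y(t)=\Pr(t+Z\in J_y)$. Then $g(0)=P$, and $g_1$ and $g_2$ cross at $t=R_{\rm NP}$. Moreover,
$$(\log g_y)''(t)+1=\operatorname{Var}(Z\mid t+Z\in J_y)>0.$$

Let $\chi$ be smooth and compactly supported, with $\chi(t)=t$ on $[0,R_{\rm NP}]$. Put $\tilde g_y(t)=g_y(t+\zeta\chi(t))$. As $\zeta\downarrow0$, $(\log\tilde g_y)''$ converges uniformly to $(\log g_y)''$ on the support of $\chi$, and the two agree elsewhere. So $\tilde g$ is semi-log-convex for some $\zeta>0$.

Applied to the first coordinate, $\tilde g$ is therefore admissible on $\mathbb R^d$. It equals $P$ at the origin, and classes 1 and 2 cross at distance $R_{\rm NP}/(1+\zeta)$.

**Limits.** For two classes with margin $\gamma\to0$, we have $\rho\sim\gamma$ and $R_{\rm NP}\sim\sqrt{\pi/2}\,\gamma$. As $p_{(2)}\to0$, both $\rho+1$ and $R_{\rm NP}$ equal $\sqrt{2\log(1/p_{(2)})}+o(1)$. ∎

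## F Proof of Theorem 6

If $f(a)/(1-F(a))=2f(0)$ for all $a>0$, then $1-F(a)=\frac12e^{-2f(0)a}$ and $f$ is Laplacian. So we can fix $a>0$ where this equality fails.

Cut $\mathbb R$ into four intervals at $-a,0,a$. Let $Q_u$ be the vector of their masses under $f(\cdot-u)$. Under $Q_0$, the score $S=\partial_u\log Q_u|_{u=0}$ is symmetric, with values
$$\pm\frac{f(a)}{1-F(a)},\qquad\pm\frac{f(0)-f(a)}{F(a)-1/2}.$$
Thus $\mathbb E|S|=2f(0)$, and $|S|$ is not constant. It follows that $V=\mathbb ES^2>4f(0)^2$. Choose $c$ with $2f(0)<c<\sqrt V$, and define
$$h_1(t)=\tfrac12\big(1+\max\{-\eta,\min\{ct,\eta\}\}\big),\qquad h_2=1-h_1.$$
The prediction changes at $0$. As $t\downarrow0$, $F^{-1}(h_1(t))/t\to c/(2f(0))>1$. It remains to prove (6) for some small $\eta>0$.

For $0<\alpha<1$, the Rényi divergence satisfies
$$D_\alpha(Q\|Q')/\alpha=D_{1-\alpha}(Q'\|Q)/(1-\alpha).\tag{13}$$
By (13), and by taking the limits $\alpha\uparrow1$ and $\alpha\to\infty$, it suffices to treat $\alpha\in[1/2,\infty)\setminus\{1\}$. Suppose (6) fails at $(s_n,t_n,\alpha_n)$ along a sequence $\eta_n\to0$, and put $u_n=|s_n-t_n|>0$.

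The left side of (6) is at most $\log\frac{1+\eta_n}{1-\eta_n}\to0$. The right side is at least $D_{1/2}$ of two distributions at total variation distance at least $2F(u_n/2)-1$. Hence $u_n\to0$. By symmetry and data processing, the right side is also at least $D_{\alpha_n}(Q_{u_n}\|Q_0)$. Pass to a subsequence along which
$$(\alpha_n-1)u_n\to\mu\in[0,\infty],\qquad2\big(h_1(s_n)-h_1(t_n)\big)/u_n\to c'\in[-c,c].$$

Both divergences now have the form
$$\mathcal D_n=\frac1{\alpha_n-1}\log\mathbb E(1+u_nX_n)^{\alpha_n}.$$
Here $X_n$ is a centered variable on a fixed finite set. Its values converge, and the probabilities of the atoms converge to positive limits. The limit $X$ is uniform on $\pm c'$ for the classifier, and is $S$ for $Q_{u_n}$. There are three cases.

- If $\mu=0$, Taylor's theorem gives $\mathcal D_n/(\alpha_nu_n^2)\to\mathbb EX^2/2$. We have $c'^2<V$.
- If $0<\mu<\infty$, then $\mathcal D_n/u_n\to\mu^{-1}\log\mathbb Ee^{\mu X}$. Since $z\mapsto\cosh(\mu\sqrt z)$ is convex, $\mathbb Ee^{\mu S}=\mathbb E\cosh(\mu S)\ge\cosh(\mu\sqrt V)>\cosh(\mu c')$.
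- If $\mu=\infty$, then $\mathcal D_n/u_n\to\max X$. We have $\max S\ge\sqrt V>|c'|$.

In each case the divergence of the classifier is eventually the smaller one, a contradiction. ∎

## G Proof of Proposition 7

**(i)** Put $\ell=\log(1/p_{(2)})>\log2$. Dropping the term $p_{(1)}^{1-\alpha}$ from the generalized mean gives
$$L^2\ge\frac{2\ell}\alpha-\frac{2\log2}{\alpha-1}\quad\text{for all }\alpha>1.$$
Taking $\alpha=\sqrt\ell/(\sqrt\ell-\sqrt{\log2})$ yields $L\ge\sqrt{2\ell}-\sqrt{2\log2}$. Since $\rho+1=\sqrt{1+2\ell-2\log2}\le\sqrt{2\ell}$, the first inequality follows. The second follows from Lemma 1 of [2].

For the third, take $x$ and $x'$ on one ray from the origin, with $\|x\|=1+\rho$ and $\|x'\|=1$. Then $h^*(x)=P$ and $Q:=h^*(x')=(\frac12,\frac12)$. Since $\psi$ is strictly convex, (2) and (12) are strict for class 1 between these points. For $\alpha>1$, (2) and (3) give
$$\sum_yp_y^\alpha q_y^{1-\alpha}<e^{(\alpha-1)\rho^2/2}\sum_yp_y\,e^{-(\alpha-1)\langle s_y(x),x'-x\rangle}\le e^{\alpha(\alpha-1)\rho^2/2}.$$
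So $D_\alpha(P\|Q)<\alpha\rho^2/2$. The same strict bound holds for $\alpha=1$ by (2) and (4), and for $\alpha<1$ by summing (12) with $\theta=\alpha$. The argument also applies with $P$ and $Q$ exchanged.

In both directions, $D_\alpha/\alpha$ is continuous on $[1/2,\infty)$ and tends to zero at infinity. Its supremum there is therefore strictly below $\rho^2/2$, and (13) covers $\alpha<1/2$. Hence $R_{\rm pair}<\rho$.

**(ii)** By Theorem 5, we may replace $R_{\rm add}$ by
$$R_{\rm NP}=\frac12\int_{p_{(2)}}^{p_{(1)}}\frac{du}{\phi(\Phi^{-1}(u))}.$$
We use the standard estimate $\phi(\Phi^{-1}(u))\asymp u\sqrt{\log(1/u)}$ on $(0,0.99]$.

For $P=(2,1,\dots,1)/(k+1)$, it gives $R_{\rm NP}\asymp1/\sqrt{\log k}$. Since $M_{1-\alpha}\ge p_{(2)}$, we also have $L^2\le2\log(1+1/k)\le2/k$. This proves the lower bound.

For the upper bound, letting $\alpha\downarrow1$ gives
$$L^2\ge-2\log\Big(1-\big(\sqrt{p_{(1)}}-\sqrt{p_{(2)}}\big)^2\Big)\ge2\big(\sqrt{p_{(1)}}-\sqrt{p_{(2)}}\big)^2.\tag{14}$$
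If $p_{(1)}\le0.99$, then $p_{(2)}\ge0.01/k$, and
$$R_{\rm NP}\le\big(\sqrt{p_{(1)}}-\sqrt{p_{(2)}}\big)\sup_{0.01/k\le u\le0.99}\frac{\sqrt u}{\phi(\Phi^{-1}(u))}=O\big(\sqrt{k/\log k}\big)\,L.$$
Otherwise $\delta=1-p_{(1)}<0.01$. The argument of the logarithm in (14) is then at most $3\sqrt\delta$, so $L^2\ge\frac12\log(1/\delta)$. Also $p_{(2)}\ge\delta/k$, so $R_{\rm NP}\le-\Phi^{-1}(p_{(2)})\le\sqrt{2\log(k/\delta)}$. In this case the ratio is $O(\sqrt{\log k})$. ∎
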